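# The Cost of Revealing Negative Role Models: A Time–Approximation Trade-off with Conditional and Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the disclosure problem of Blum, Naggita, Walter and Wang, a social planner reveals the labels of $K$ out of $m$ role models, aiming to maximize the expected number of agents who emulate a positive one. Their approximation guarantee decays as $1/c$ when agents have $c$ negative neighbors. We study what it costs to do better.

On every graph, a randomized algorithm attains ratio $1/r$ in time $r^{O(K/r)}$ times a polynomial. It attains ratio $1-1/e-\varepsilon$ in time $(1/\varepsilon)^{O(K)}$ times a polynomial.

Two lower bounds show that the exponent $K/r$ cannot be improved by much. First, assume that refuting random Hadamard constraint satisfaction problems takes exponential time. Then ratio $1/r$ cannot be attained in time $2^{K/r^{1+\varepsilon}}$ times a polynomial, for $r$ between a large constant and $K^{1/(1+\varepsilon)}$. This holds even when $c\le r^{1+\varepsilon}$.

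Second, with no complexity assumption, a planner that sees only population averages of inverse-polynomial accuracy needs more than $2^{K^{1-\varepsilon}/r}$ of them, for large $K$ and $r\le K^{1-2\varepsilon}$. In that model, $m^{O(K/r)}$ averages of accuracy $K^{-4}$ suffice when $16\le r\le K$ and the optimal welfare per agent is at least $1/K$.

## 1 Introduction

Consider a hospital whose new residents pick up habits from the senior colleagues they work with. The hospital can review a few of these colleagues in a seminar. Endorsing a good one settles the matter for every resident who knows that person. Criticizing a bad one only removes an option, which is worth little to a resident with many other bad options. Warnings are therefore valuable in groups, and the hospital has to find the right groups.

Blum, Naggita, Walter and Wang [BNWW26] model this with a bipartite graph between $n$ agents and $m$ role models, called targets. A planner may reveal the labels of $K$ targets. They show that the problem is NP-hard and that the greedy algorithm can do badly. When each agent has at most $c$ negative neighbors, they obtain a $(1-1/e)/c$ fraction of the optimal welfare gain. For other graphs they propose heuristics, among them a $d$-step lookahead that examines about $m^d$ sets per step and becomes exhaustive search at $d=K$.

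We ask how far these guarantees can be improved by spending more computation. Lookahead turns out to be a poor way to spend it: its ratio can be as low as $1/(K-d)$ (Example 1). The correct price of ratio $1/r$ is exponential in roughly $K/r$. We prove this for running time under an average-case hypothesis, and for population queries unconditionally.

**Contributions.**

1. We give a randomized algorithm that obtains a $1/r$ fraction of the optimal gain in time $r^{O(K/r)}\operatorname{poly}(n,m)$, for every $r\ge2$ and with no bound on $c$. In time $(1/\varepsilon)^{O(K)}\operatorname{poly}(n,m)$ the ratio is $1-1/e-\varepsilon$. It is $1-\varepsilon$ if only negative targets may be revealed (Sections 3.1 and 3.2).

2. Assuming that random Hadamard constraint satisfaction problems take exponential time to refute, we rule out ratio $1/r$ in time $2^{K/r^{1+\varepsilon}}\operatorname{poly}(n,m)$ for $r_0(\varepsilon)\le r\le K^{1/(1+\varepsilon)}$. The hard graphs have $c\le r^{1+\varepsilon}$. Under this assumption, for large constant $c$, improving the ratio of [BNWW26] to $c^{-0.99}$ already takes time exponential in $K$ (Section 3.3).

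3. In the learning setting, we prove that a planner restricted to statistical queries of inverse-polynomial tolerance needs more than $2^{K^{1-\varepsilon}/r}$ queries, for large $K$ and $r\le K^{1-2\varepsilon}$. We nearly match this with $m^{O(K/r)}$ queries, provided that $16\le r\le K$, the tolerance is at most $K^{-4}$, and the optimal welfare is at least $1/K$ (Section 4).

### 1.1 Related Work

**Revealing role models.** The model, the submodular proxy and the learning setting are from [BNWW26]; see also [Nag26]. When negative targets are revealed, the negative results there are NP-hardness of exact optimization and bad examples for particular algorithms. Our lower bounds cover large approximation factors and exponential resources. Our algorithm extends their proxy from single targets to sets of targets.

**Non-submodular and parameterized maximization.** Greedy has guarantees in terms of the submodularity ratio [DK11], but here that ratio can be $1/K$. Skowron [Sko17] and Sakaue [Sak18] give fixed-parameter approximations for set functions under additional structural conditions. They use the idea of sampling elements in proportion to their gain. We sample agents instead, and we need no condition on the graph. Our decomposition of the optimum is in the spirit of region growing [LR99]. By contrast, the related Densest $k$-Subgraph problem has no constant-factor fixed-parameter approximation under Gap-ETH [CCK+17].

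**Trade-offs and random constraints.** Chalermsook, Laekhanukit and Nanongkai [CLN13] proved a trade-off of similar shape for Independent Set. There the upper bound is simple, because a $1/r$ part of a solution keeps a $1/r$ part of its value. Here half of a solution may keep only about $1/K$ of its gain. Our reduction uses Feige's passage from random constraints to dense sets of literals [Fei02], and randomized products [BS92]. The additional step is to imitate a literal by only about $r$ negative targets.

**Statistical queries.** The query model is due to Kearns [Kea98]. Our hard populations encode the planted constraint distributions of Feldman, Perkins and Vempala [FPV15], and we analyze them by the average-correlation method of [FGR+17]. Multiplicative updates are a standard tool for query upper bounds [Fel17]. We apply them to a fractional set of revealed targets.

## 2 Problem Formulation

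We follow [BNWW26]. A bipartite graph joins a set $\mathcal X$ of $n$ agents to a set $\mathcal T=\mathcal T^+\cup\mathcal T^-$ of $m$ positive and negative targets. Agent $x$ has neighborhood $N(x)=N^+(x)\cup N^-(x)$. We write $\delta_x=|N(x)|$ and $\delta_x^\pm=|N^\pm(x)|$. The graph is *$c$-bounded* if $\delta_x^-\le c$ for all $x$.

Agents without a positive neighbor contribute nothing, so we discard them. We also assume $\mathcal T^-\ne\emptyset$ and $1\le K\le m$.

#### The agents' behavior

Suppose the labels of $S\subseteq\mathcal T$ are revealed. An agent follows a revealed positive neighbor if it has one. Otherwise it follows a uniformly random unrevealed neighbor. It thus emulates a positive target with probability

$$
Q^S(x)=\begin{cases}1&\text{if }S\cap N^+(x)\neq\emptyset,\\ \delta_x^+/|N(x)\setminus S|&\text{otherwise.}\end{cases}
$$

#### The planner's objective

The *welfare* is $F(S)=\sum_xQ^S(x)$. The *gain* is $G(S)=\sum_xg_x(S)$, where $g_x(S)=Q^S(x)-Q^\emptyset(x)$. All these quantities are nondecreasing in $S$. A set is *feasible* if $|S|\le K$, and $S^\star$ denotes an optimal feasible set.

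Since $F=G+F(\emptyset)$, an $\alpha$-approximation for the gain is also one for the welfare. We prove our running-time upper bounds for $G$ and our lower bounds for $F$, so these results apply to both objectives.

### 2.1 Splitting the Gain

For $t\in N^-(x)$, define

$$
w_{x,t}(S)=\begin{cases}Q^S(x)/\delta_x&\text{if }t\in S\text{ or }S\cap N^+(x)\ne\emptyset,\\0&\text{otherwise.}\end{cases}
$$

**Proposition 1.** *Each $w_{x,t}$ is nondecreasing, and $g_x(S)=\sum_{t\in N^-(x)}w_{x,t}(S)$. If $S_1,\dots,S_p$ partition $P\subseteq\mathcal T^-$, then*

$$
\frac{\delta_x^+}{\delta_x^2}\,|N(x)\cap P|\;\le\;\sum_i g_x(S_i)\;\le\; g_x(P).
$$

The next proposition compares the value of $S$ on its own with its value inside a larger set $P$. For $S\subseteq P\subseteq\mathcal T^-$, put

$$
h_x=|N(x)\cap(P\setminus S)|,\qquad b_x=|N(x)\setminus P|\ge1,\qquad \rho_x=1+h_x/b_x. \tag{1}
$$

**Proposition 2.** *With this notation,*

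$$
g_x(P)-g_x(P\setminus S)=\rho_x\cdot\frac{\delta_x}{\delta_x-h_x}\cdot g_x(S)\;\le\;\rho_x^2\,g_x(S).
$$

Both proofs are in Appendix A.

## 3 The Standard Model

Here the planner is given the whole graph. We describe the algorithm (Section 3.1), state its guarantees (Section 3.2), and then give a nearly matching conditional lower bound (Section 3.3). Appendix B contains the full proofs.

We first show that deeper lookahead does not suffice. The example is the graph used against greedy in [BNWW26], with a different number of agents.

**Example 1.** The $d$-step lookahead repeatedly adds the best set of at most $d$ targets that fits in the budget. Let $1\le d<K$. Take $n=K(K-d)$ agents, each adjacent to a private positive target and to the same $K$ negative targets.

Suppose no negative target has been revealed yet. Each new positive target gains $K/(K+1)$. Any $j$ negative targets, with $1\le j\le d$, add at most

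$$
\frac{nj}{(K+1)(K+1-j)}<\frac{jK}{K+1}.
$$

So lookahead reveals only positive targets and gains $K^2/(K+1)$. Revealing all the negative targets gains $nK/(K+1)$. The ratio is $1/(K-d)$.

### 3.1 The Bundle Algorithm

A *bundle* is either a single positive target or a nonempty set of negative targets.

**Definition 3.1 (Bundle proxy).** For a family $\mathcal B$ of bundles, let

$$
\Psi(\mathcal B)=\sum_{x}\ \sum_{t\in N^-(x)}\ \max_{B\in\mathcal B}w_{x,t}(B),\qquad \Psi(\emptyset)=0.
$$

When all bundles are singletons, $\Psi$ is the proxy gain of [BNWW26]. As a sum of maxima of nonnegative weights, $\Psi$ is monotone and submodular. Proposition 1 gives

$$
\Psi(\mathcal B)\le G\Big(\bigcup_{B\in\mathcal B}B\Big). \tag{2}
$$

#### Overview of Algorithm 1

The algorithm grows random bundles. At each step it picks an agent in proportion to how much the current bundle helps that agent. It then adds a random subset of the agent's remaining negative neighbors.

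To choose among the bundles, it uses Sviridenko's algorithm [Svi04]. That algorithm gives a $(1-1/e)$-approximation for maximizing a nonnegative monotone submodular function under a knapsack constraint, with polynomially many evaluations.

A parameter $\gamma>0$ sets the number of repetitions through

$$
\lambda=(1+1/\gamma)(1+\gamma)^{1/\gamma},\qquad \beta=\frac{\lambda^4}{\min\{\gamma,1\}}.
$$

**Algorithm 1: Bundle Reveal**

*Input:* a labeled graph, a budget $K$, and a parameter $\gamma$.

1. Set $\mathcal L\leftarrow\{\{t\}:t\in\mathcal T^+\}$.
2. Perform $K\lceil m\beta^K\ln(6K)\rceil$ independent *runs*. A run starts from $S=\{t\}$, with $t$ uniform in $\mathcal T^-$. It repeats the following steps while $|S|\le K$.
   - Record $S$ in $\mathcal L$. End the run if $G(S)=0$.
   - Draw an agent $x$ with probability $g_x(S)/G(S)$, and let $U=N^-(x)\setminus S$. End the run if $U=\emptyset$.
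   - Draw $h$ uniformly from $\{1,\dots,|U|\}$. Add a uniformly random $h$-element subset of $U$ to $S$.
3. Apply Sviridenko's algorithm to $\Psi$, over families $\mathcal B\subseteq\mathcal L$ with $\sum_{B\in\mathcal B}|B|\le K$. Return the union of the chosen bundles.

### 3.2 Approximation Guarantees

**Theorem 1.** *On every graph, a randomized algorithm finds, with probability at least $2/3$, a feasible set $S$ with any one of the following guarantees.*

- *(a) For $r\ge2$: $G(S)\ge G(S^\star)/r$, in time $r^{O(K/r)}\operatorname{poly}(n,m)$.*
- *(b) For $0<\varepsilon\le1/2$: $G(S)\ge(1-1/e-\varepsilon)\,G(S^\star)$, in time $(1/\varepsilon)^{O(K)}\operatorname{poly}(n,m)$.*
- *(c) If both $S$ and $S^\star$ are restricted to negative targets: $G(S)\ge(1-\varepsilon)\,G(S^\star)$, with $\varepsilon$ and the running time as in (b).*

*Proof sketch.* Let $P=S^\star\cap\mathcal T^-$, and suppose the current bundle $S$ lies inside $P$. Call an agent useful if $h_x\ge\gamma b_x$. For large $\gamma$, almost all unrevealed neighbors of a useful agent lie in $P$. Guessing which ones do costs only $O(\log\gamma/\gamma)$ bits per new target.

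If useful agents are likely enough to be drawn, the run keeps growing inside $P$ at this low cost. If they are not, Proposition 2 lets us split $S$ off from $P$ with a controlled loss. Repeating the argument partitions $P$ into recorded bundles that retain enough gain. The formal proof is in Appendix B.1. ∎

In particular, a constant ratio is attainable in polynomial time on all graphs when $K=O(\log(n+m))$.

### 3.3 Hardness Results

A *literal* on $V$ variables is a pair $(i,\sigma)\in[V]\times\{\pm1\}$. Its value under an assignment $z\in\{\pm1\}^V$ is $\sigma z_i$, and it is *true* if this value is $+1$. For $k=2^p-1$ with $p\ge3$, the Hadamard code is

$$
\mathrm{Had}_k=\Big\{\big((-1)^{\langle v,w\rangle}\big)_{v\in\mathbb F_2^p\setminus\{0\}}:w\in\mathbb F_2^p\Big\}\subseteq\{\pm1\}^k .
$$

It has $k+1$ words. A *constraint* is a $k$-tuple of literals on distinct variables. It is satisfied if its vector of values lies in $\mathrm{Had}_k$. A *random instance of density $\Delta$* consists of $\Delta V$ independent uniform constraints.

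**Hypothesis 1.** *For every such $k$ and every positive integer $\Delta$, there is $\xi>0$ such that no randomized algorithm running in time $2^{\xi V}$ does both of the following for all large $V$.*

- *On a random instance of density $\Delta$, it outputs "refuted" with probability at least $2/3$.*
- *On each instance with $\Delta V$ constraints in which some assignment satisfies at least half of them, it outputs "refuted" with probability at most $1/3$.*

This is an exponential-time form of the hypotheses of Feige [Fei02] and of Barak, Kindler and Steurer [BKS13]. Khot and Moshkovitz [KM16] use an exponential-time assumption for the same predicate. As evidence, sum-of-squares proofs need degree $\Omega(V)$ to refute these instances [KMOW17].

**Theorem 2.** *Assume Hypothesis 1. For every $\varepsilon>0$ there is $r_0$ with the following property. Let $r=r(K)$ be a nondecreasing, polynomial-time computable integer function with $r_0\le r(K)\le K^{1/(1+\varepsilon)}$ for all large $K$. Then no randomized algorithm running in time*

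$$
2^{K/r^{1+\varepsilon}}\operatorname{poly}(n,m)
$$

*finds a feasible $S$ with $F(S)\ge F(S^\star)/r$ with probability at least $2/3$.*

*This holds even for $r^{1+\varepsilon}$-bounded graphs with $n\le Kr^{1+\varepsilon}$ agents, each having one positive neighbor. It also holds when only negative targets may be revealed.*

Under Hypothesis 1, Theorems 1 and 2 show that every fixed ratio below $1-1/e$ takes time $2^{\Theta(K)}\operatorname{poly}(n,m)$.

Both of our lower bounds use the following construction.

**Definition 3.2 (Cluster graph).** Let $V\ge15$ and $Vs\le K<(V+1)s$. Each of the $2V$ literals owns a separate cluster of $s$ negative targets. An agent is specified by a list of literals and one positive target. It is adjacent to that positive target and to the whole cluster of every literal on its list.

**Lemma 1.** *In a cluster graph, the following hold.*

- *(a) For each assignment $z$, the clusters of the true literals form a feasible set. This set gives $Q=1$ to every agent that lists only true literals.*
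- *(b) For each feasible $S$ there is a set $H$ of at most $4V/3$ literals with this property: if $x$ lists a literal outside $H$ and its positive neighbor is not in $S$, then $Q^S(x)\le5/s$.*

*Proof.* Part (a) holds because $Vs\le K$. For (b), let $H$ consist of the literals that have at least $4s/5$ of their targets in $S$. Then

$$
|H|\le \frac{5K}{4s}<\frac{5(V+1)}4\le\frac{4V}3.
$$

An agent as in (b) has exactly one positive neighbor, which is unrevealed, and more than $s/5$ unrevealed negative neighbors. ∎

*Proof sketch of Theorem 2.* Each agent lists the literals of $L$ randomly chosen constraints. On a random instance, any set $H$ from Lemma 1 contains the whole list of at most about a $(3/4)^{kL}$ fraction of the agents. We choose $L$ to make this fraction about $1/s$.

If half of the constraints can be satisfied, one assignment serves a fraction of about $(2k+2)^{-L}$. For large $k$ this is $s^{-\zeta}$ with $\zeta$ small. So the gap is nearly $s$, while the number of variables is still $K/s$. The formal proof is in Appendix B.2. ∎

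**Remark 1 (Dependence on $n$).** Suppose positive targets may be revealed and $K\ge n/r$. Reveal a positive neighbor for each of the $\min\{K,n\}$ agents with the largest $\delta_x^-/\delta_x$. This gains at least $\frac1r\sum_x\delta_x^-/\delta_x\ge G(S^\star)/r$. Hence Theorem 1(a) also gives time $r^{O(n/r^2)}\operatorname{poly}(n,m)$. Under its assumptions, Theorem 2 excludes time $2^{n/r^{2+2\varepsilon}}\operatorname{poly}(n,m)$.

**Remark 2 (The constant $1-1/e$).** Under randomized Gap-ETH, Max $K$-Coverage has no $(1-1/e+\varepsilon)$-approximation in time $f(K)\cdot(\text{input size})^{o(K)}$, for any $f$. This is so even when $K$ sets cover the universe [Man20, Corollary 2].

As in [BNWW26], turn the elements into agents and the $M$ sets into positive targets. Give each agent $K+\lceil2M/\varepsilon\rceil$ private negative targets. The optimal welfare is $n$, and under any feasible set an uncovered agent has $Q\le\varepsilon/2$. Welfare $(1-1/e+\varepsilon)n$ therefore yields coverage $(1-1/e+\varepsilon/2)n$. So under randomized Gap-ETH, no fixed-parameter algorithm improves the constant in Theorem 1(b).

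## 4 Learning Setting

Now the targets and their labels are known, and the agents' neighborhoods follow an unknown distribution $\mathcal D$. The welfare is $F(S)=\mathbb E_{x\sim\mathcal D}\,Q^S(x)$, with $Q^S(x)=0$ for agents that have no positive neighbor.

A *statistical query of tolerance $\tau$* is a function $\phi$ from neighborhoods to $[0,1]$. Its answer is any number within $\tau$ of $\mathbb E_{\mathcal D}\,\phi$. Queries may be adaptive, and computation between queries is unrestricted. The greedy, proxy-greedy and lookahead algorithms of [BNWW26] use only averages of this kind.

We say that a planner *attains ratio $1/r$* if it returns a feasible $S$ with $F(S)\ge F(S^\star)/r$ with probability at least $2/3$. This is required for every $\mathcal D$ with $F(S^\star)\ge1/K$ and for all valid answers. The condition on $F(S^\star)$ excludes instances that are hard only because their optimum is below the tolerance.

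**Theorem 3.** *Fix $A\ge4$ and $0<\varepsilon<1/2$. Let $K$ be sufficiently large, and let $\tau=K^{-A}$.*

- *(a) For $1\le r\le K^{1-2\varepsilon}$, there is a set of $m\le3K^2$ labeled targets on which every randomized planner that attains ratio $1/r$ needs more than $2^{K^{1-\varepsilon}/r}$ queries.*
- *(b) For $16\le r\le K$ and every set of $m$ labeled targets, a deterministic planner attains ratio $1/r$ with $m^{O(K/r)}$ queries.*

*Proof sketch.* For (a), each agent of a cluster graph lists $O(\log K)$ literals. Their values under a hidden assignment form a random word of a small linear code. The hidden assignment serves a $1/\operatorname{polylog}K$ fraction of the agents. Since the code has no short parity check, each query rules out only an exponentially small fraction of the assignments.

For (b), the planner keeps a fractional solution and queries weighted pair statistics. These either show that the solution is within a factor $O(r)$ of the negative part of the optimum, or give a short list of updates. One update on the list reduces the relative entropy to that part by $\Omega(r)$. The relative entropy starts at no more than $K$. The formal proofs are in Appendix C. ∎

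## 5 Conclusion

A bound on the number of negative neighbors is not needed for a good approximation if the planner can afford time exponential in the budget. Ratio $1/r$ is attainable with exponent $O(K\log r/r)$. Under Hypothesis 1, and for $r$ in the range of Theorem 2, exponent $K/r^{1+\varepsilon}$ is not enough. For statistical queries, a trade-off of the same shape holds without complexity assumptions.

Two questions remain. The first is whether Theorem 2 follows from a worst-case assumption such as Gap-ETH. The second is whether the factor $\log r$ in the exponent of Theorem 1(a) can be removed.

## A Missing Proofs for Section 2

*Proof of Proposition 1.* The function $w_{x,t}$ is nondecreasing because $Q^S(x)$ is.

If $S$ contains a positive neighbor of $x$, both sides of the identity equal $\delta_x^-/\delta_x$. Otherwise let $j=|N(x)\cap S|$. Then

$$
g_x(S)=\frac{\delta_x^+}{\delta_x-j}-\frac{\delta_x^+}{\delta_x}=\frac{j\,\delta_x^+}{\delta_x(\delta_x-j)}=\frac{j\,Q^S(x)}{\delta_x}, \tag{3}
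$$

which is the identity. For the last claim, apply (3) to each $S_i$ and use $\delta_x^+/\delta_x\le Q^{S_i}(x)\le Q^P(x)$. ∎

*Proof of Proposition 2.* Drop the subscript $x$ and let $j=|N(x)\cap S|$, so that $\delta=b+h+j$. Then

$$
g(P)-g(P\setminus S)=\frac{\delta^+}{b}-\frac{\delta^+}{b+j}=\frac{j\,\delta^+}{b(b+j)},\qquad g(S)=\frac{j\,\delta^+}{\delta(b+h)}.
$$

The first expression is the second multiplied by $\frac{b+h}{b}\cdot\frac{\delta}{b+j}$. Since $b+j=\delta-h$, this proves the equality. The inequality follows from $\frac{\delta}{b+j}=1+\frac{h}{b+j}\le\rho$. ∎

## B Supplementary Material for Section 3

### B.1 Proof of Theorem 1

Let $\emptyset\ne S\subseteq P\subseteq\mathcal T^-$, and use the notation (1). Say that $S$ is *settled in $P$* if

$$
\sum_{x:\ h_x\ge\gamma b_x}\rho_x^2\,g_x(S)\;\le\;\min\{\gamma,1\}\,G(S). \tag{4}
$$

The set $P$ is settled in itself. Any nonempty $S\subseteq P$ with $G(S)=0$ is also settled in $P$.

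**Lemma 2.** *Let $P\subseteq\mathcal T^-$ with $1\le|P|\le K$. One run records a set that is settled in $P$ with probability at least $\beta^{-K}/m$.*

*Proof.* The run starts inside $P$ with probability at least $1/m$. It suffices to show that a run currently at $S\subseteq P$ succeeds with probability at least $\beta^{-|P\setminus S|}$. We use induction on $|P\setminus S|$.

If $S$ is settled, the run records it and succeeds. This covers the base case. Suppose now that $S$ is not settled, so $G(S)>0$.

Consider an agent with $h_x\ge\gamma b_x$, and let $M_x=\binom{b_x+h_x}{h_x}$. Since $b_x,h_x\ge1$, we have $M_x\ge b_x+h_x\ge\rho_x$. A binomial probability is at most one, so

$$
M_x\Big(\frac{\gamma}{1+\gamma}\Big)^{h_x}\Big(\frac1{1+\gamma}\Big)^{b_x}\le1.
$$

Together with $b_x\le h_x/\gamma$, this gives $M_x\le\lambda^{h_x}$.

The set $U=N^-(x)\setminus S$ has at most $b_x+h_x$ elements. Hence the run draws $x$ and adds exactly $N(x)\cap(P\setminus S)$ with probability

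$$
\frac{g_x(S)}{G(S)}\cdot\frac1{|U|\binom{|U|}{h_x}}\;\ge\;\frac{g_x(S)}{G(S)\,M_x^2}\;\ge\;\frac{\rho_x^2\,g_x(S)}{G(S)}\,\lambda^{-4h_x}.
$$

In that event the new set lies in $P$ and has $h_x$ more elements. These events are disjoint for different agents. By induction, the probability of success is at least

$$
\beta^{-|P\setminus S|}\sum_{x:\ h_x\ge\gamma b_x}\frac{\rho_x^2\,g_x(S)}{G(S)}\Big(\frac{\beta}{\lambda^4}\Big)^{h_x}.
$$

We have $(\beta/\lambda^4)^{h_x}\ge1/\min\{\gamma,1\}$. Since (4) fails, the sum exceeds $1$. ∎

**Lemma 3.** *Let $S_1,\dots,S_p$ partition $P\subseteq\mathcal T^-$, and let $P_i=S_i\cup\dots\cup S_p$. Suppose that each $S_i$ is settled in $P_i$. Then $\sum_iG(S_i)\ge\alpha\,G(P)$, where*

$$
\alpha=\begin{cases}1/(1+4\gamma)&\text{if }\gamma<1,\\ 1/(9\gamma)&\text{if }\gamma\ge1.\end{cases}
$$

*Proof.* Define the *loss* of agent $x$ at step $i$ as $g_x(P_i)-g_x(P_i\setminus S_i)$. Losses are nonnegative, and their total over all agents and steps is $G(P)$. At step $i$ we use the notation (1) for the pair $S_i\subseteq P_i$.

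Suppose $\gamma<1$. By Proposition 2 and (4), the agents with $h_x\ge\gamma b_x$ together lose at most $\gamma G(S_i)$ at step $i$. The other agents have $\rho_x<1+\gamma$, so together they lose at most $(1+\gamma)^2G(S_i)$. The claim follows from $\gamma+(1+\gamma)^2\le1+4\gamma$.

Suppose $\gamma\ge1$, and put $\Sigma=\sum_iG(S_i)$. We divide the pairs $(x,i)$ into three types.

1. *Pairs with $h_x\ge\gamma b_x$.* By Proposition 2 and (4), their losses total at most $\Sigma$.

2. *Pairs with $h_x<\gamma b_x$ and $h_x\le\delta_x/2$.* By the equality in Proposition 2, each loss is at most $2(1+\gamma)g_x(S_i)$. These losses total at most $2(1+\gamma)\Sigma$.

3. *Pairs with $\delta_x/2<h_x<\gamma b_x$.* Fix $x$, and let $i$ be its first step of this type. All losses of $x$ from step $i$ onward sum to
$$
g_x(P_i)\le\frac{\delta_x^+}{b_x}<\frac{2\gamma\,\delta_x^+}{\delta_x}.
$$
Also $|N(x)\cap P|\ge h_x>\delta_x/2$, so Proposition 1 gives $\sum_jg_x(S_j)>\delta_x^+/(2\delta_x)$. Thus the losses of this type for $x$ total at most $4\gamma\sum_jg_x(S_j)$. Summed over all agents, they total at most $4\gamma\Sigma$.

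Altogether, $G(P)\le(3+6\gamma)\Sigma\le9\gamma\Sigma$. ∎

*Proof of Theorem 1.* Let $P=S^\star\cap\mathcal T^-$.

**The recorded bundles partition $P$.** Divide the runs into $K$ equal batches, and set $P_1=P$. While $P_i\ne\emptyset$, let $S_i$ be the first set recorded in batch $i$ that is settled in $P_i$, and set $P_{i+1}=P_i\setminus S_i$.

Batch $i$ is independent of $P_i$. By Lemma 2, it fails to supply $S_i$ with probability at most $1/(6K)$. Each $S_i$ is nonempty, so at most $K$ batches are needed. With probability at least $5/6$, therefore, $\mathcal L$ contains a partition of $P$ to which Lemma 3 applies. Assume that it does.

**The partition has large proxy value.** Let $\mathcal B^\star$ consist of the sets $S_i$ and the singletons of $S^\star\cap\mathcal T^+$. Its bundles have total size at most $K$.

An agent with a positive neighbor in $S^\star$ contributes $\delta_x^-/\delta_x$ to both $G(S^\star)$ and $\Psi(\mathcal B^\star)$. Any other agent contributes $g_x(P)$ to the first and $\sum_ig_x(S_i)$ to the second. By Proposition 1, $g_x(P)-\sum_ig_x(S_i)\ge0$ for every agent. Hence

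$$
G(S^\star)-\Psi(\mathcal B^\star)\le G(P)-\sum_iG(S_i)\le(1-\alpha)\,G(P)\le(1-\alpha)\,G(S^\star).
$$

By (2) and Sviridenko's guarantee, the output is feasible and has gain at least $(1-1/e)\,\alpha\,G(S^\star)$. Each run records at most $K$ sets, so the running time is $\beta^{O(K)}\operatorname{poly}(n,m)$.

**Part (b).** Take $\gamma=\varepsilon/4$, so that $\alpha\ge1-\varepsilon$. Here $\lambda\le2e/\gamma$, and therefore $\beta=(1/\varepsilon)^{O(1)}$.

**Part (a).** For $r\ge15$, take $\gamma=r/15$. Then $(1-1/e)/(9\gamma)\ge1/r$. Also $\lambda\le(2e\gamma)^{1/\gamma}$, so $\beta=r^{O(1/r)}$. For $2\le r<15$, use part (b) with $\varepsilon=1/10$.

**Part (c).** Now $P=S^\star$. Take $\gamma=\varepsilon/4$, and replace Step 3 by color coding [AYZ95]. Color the negative targets independently and uniformly with $K$ colors. With probability at least $K!/K^K\ge e^{-K}$, the targets in $P$ receive distinct colors.

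Keep only the negative bundles $B\in\mathcal L$ whose targets have distinct colors. For each $J\subseteq[K]$, compute

$$
W(J)=\max\Big\{0,\ \max_{B:\ \operatorname{colors}(B)\subseteq J}\big[G(B)+W(J\setminus\operatorname{colors}(B))\big]\Big\}.
$$

The bundles that realize $W([K])$ are disjoint and have total size at most $K$. By Proposition 1, their union has gain at least $W([K])$. If the colors on $P$ are distinct, then

$$
W([K])\ge\sum_iG(S_i)\ge(1-\varepsilon)\,G(P).
$$

We try $\lceil2e^K\rceil$ colorings and keep the best result. This adds at most $e^{-2}<1/6$ to the failure probability, and multiplies the running time by $2^{O(K)}$. ∎

### B.2 Proof of Theorem 2

Decreasing $\varepsilon$ strengthens the statement, so we may assume that $\varepsilon$ is rational. Suppose that an algorithm as in the theorem exists. We use it to contradict Hypothesis 1.

**Constants.** For $k=2^p-1$, put

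$$
\kappa=\frac1{2k+2},\qquad \mu=(3/4)^k,\qquad \zeta=\frac{\ln(1/\kappa)}{\ln(1/\mu)}.
$$

As $k$ grows, $\zeta$ tends to $0$. Fix $k$ with $(1+\varepsilon/2)(1-\zeta)\ge1$. Fix an integer $\Delta\ge(0.75^k-0.7^k)^{-2}$, and let $\xi$ be given by Hypothesis 1. Put $\Lambda=(26/\kappa)^{1+\varepsilon/2}$. All of these constants depend only on $\varepsilon$.

**Cluster size.** Consider an instance with $V$ variables, where $V$ is large. Let $s$ be the least positive integer with

$$
s\ge\Lambda\,r(Vs)^{1+\varepsilon/2}.
$$

Because $r(Vs)\le(Vs)^{1/(1+\varepsilon)}$, such an $s$ exists and is polynomially bounded in $V$. Set $K=Vs$ and $r=r(K)$.

We have $s>1$. Minimality of $s$ and monotonicity of $r(\cdot)$ give $s-1<\Lambda r^{1+\varepsilon/2}$. Hence

$$
s\le2\Lambda r^{1+\varepsilon/2}\qquad\text{and}\qquad \kappa s^{1-\zeta}\ge26r. \tag{5}
$$

Let $L$ be the least integer with $\mu^L\le1/s$. Then $L=O(\log s)$, and

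$$
\kappa^L=\kappa\,(\mu^{L-1})^\zeta\ge\kappa s^{-\zeta}. \tag{6}
$$

**The refutation algorithm.** Given an instance $I$, do the following for each $y\in\mathrm{Had}_k$.

1. Form $I_y$ by multiplying the sign of the $j$-th literal of every constraint by $y_j$, for all $j$.
2. Build a cluster graph with $n=Ks$ agents. Each agent has a private positive target. It lists the literals of $L$ constraints drawn independently and uniformly from $I_y$.
3. Run the approximation algorithm twice on this graph, and evaluate the welfare of each feasible output.

Output "refuted" exactly when all the values found are at most $12K$.

**Graph class and running time.** Each agent has at most $kLs$ negative neighbors. By (5), if $r_0$ is large enough in terms of $\varepsilon$, then

$$
kLs\le r^{1+\varepsilon},\qquad n\le Kr^{1+\varepsilon},\qquad \frac K{r^{1+\varepsilon}}\le2\Lambda r^{-\varepsilon/2}\,V\le\frac{\xi V}2.
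$$

So the graphs belong to the stated class. They have size $\operatorname{poly}(V)$, and the whole procedure takes time $2^{\xi V/2}\operatorname{poly}(V)\le2^{\xi V}$.

**Random instances are refuted.** If $I$ is random, then so is each $I_y$. Fix $y$ and a set $H$ of at most $4V/3$ literals. For large $V$, a random constraint has all its literals in $H$ with probability at most

$$
\Big(\frac{|H|}{2V-2k}\Big)^k\le0.7^k.
$$

By Hoeffding's inequality, more than a $\mu$ fraction of the constraints do so with probability at most

$$
\exp\big(-2\Delta V(0.75^k-0.7^k)^2\big)\le e^{-2V}.
$$

There are at most $(k+1)4^V$ pairs $(y,H)$. So with probability $1-o(1)$ this happens for none of them. Condition on that event.

For fixed $(y,H)$, the number of agents whose whole list lies in $H$ is binomial with mean at most $n\mu^L\le K$. By the Chernoff bound, it is at least $6K$ with probability at most $2^{-6K}$. Since $K\ge V$, with probability $1-o(1)$ it is below $6K$ for all pairs $(y,H)$.

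Now take any feasible $S$ in any of the graphs, and let $H$ be given by Lemma 1(b). At most $K$ agents have their positive neighbor in $S$. Fewer than $6K$ agents have their whole list in $H$. The remaining agents contribute at most $5n/s=5K$ in total. Thus $F(S)\le12K$, and the output is "refuted".

**Half-satisfiable instances are not refuted.** Suppose that $z$ satisfies at least half of the constraints. The code has $k+1$ words, so some word $y$ is the value vector of at least a $\kappa$ fraction of the constraints. In $I_y$, all literals of these constraints are true under $z$.

By (5) and (6), the number of agents that list only true literals is binomial with mean at least

$$
n\kappa^L\ge\kappa s^{1-\zeta}K\ge26rK.
$$

With probability $1-o(1)$ it is at least $13rK$. By Lemma 1(a), some feasible set of negative targets then has welfare at least $13rK$.

In that case, one of the two executions returns welfare at least $13K$ with probability at least $8/9$. So the output is "refuted" with probability at most $1/9+o(1)$.

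This contradicts Hypothesis 1. The good solution uses only negative targets, while the bound $12K$ holds for all feasible sets. The proof therefore also covers negative-only disclosure. ∎

## C Proof of Theorem 3

### C.1 The Lower Bound

**A small code.** Let $k=\lceil\log_{3/2}K\rceil$ and $\ell=\lceil(8A+12)/\varepsilon\rceil$. Then $(2/3)^k\le1/K$, and $2^k\le K^2$ for large $K$.

Let $p$ be the least integer with $2^p>k^\ell$. Choose $v_1,\dots,v_k\in\mathbb F_2^p$ in turn, so that no $v_j$ is a sum of at most $\ell-1$ earlier vectors. We count the empty sum. There are at most $k^{\ell-1}$ such sums, so the choice is always possible. Define

$$
C=\Big\{\big((-1)^{\langle v_j,w\rangle}\big)_{j\le k}:w\in\mathbb F_2^p\Big\},\qquad C^\perp=\Big\{J\subseteq[k]:\sum_{j\in J}v_j=0\Big\}.
$$

The code $C$ contains the all-ones word, and $|C|\le2k^\ell=(\log K)^{O(1)}$. Every nonempty $J\in C^\perp$ has $|J|>\ell$. Orthogonality of characters gives

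$$
\frac{2^k}{|C|}\,\mathbf 1[y\in C]=\sum_{J\in C^\perp}\prod_{j\in J}y_j\qquad\text{for }y\in\{\pm1\}^k. \tag{7}
$$

**The populations.** Put $s=\lceil9r|C|\rceil$ and $V=\lfloor K/s\rfloor$. Since $r\le K^{1-2\varepsilon}$, for large $K$ we have $V\ge K^{1-\varepsilon/4}/r\ge15$.

The targets are the $2V$ clusters of Definition 3.2 together with $K^2$ positive targets, so $m\le3K^2$. An agent has one uniformly random positive neighbor. Independently, it lists literals $(i_1,\sigma_1),\dots,(i_k,\sigma_k)$, where the $i_j$ are independent and uniform in $[V]$. The signs are chosen in one of two ways.

- Under $\mathcal D_0$, the signs are independent and uniform.
- Under $\mathcal D_z$, for $z\in\{\pm1\}^V$, we draw $y$ uniformly from $C$ and set $\sigma_j=y_jz_{i_j}$.

Write $\mathbb E_0,F_0$ and $\mathbb E_z,F_z$ for the corresponding expectations and welfares.

Under $\mathcal D_z$, all listed literals are true under $z$ with probability $1/|C|$. By Lemma 1(a),

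$$
\max_{|S|\le K}F_z(S)\ge1/|C|\ge1/K. \tag{8}
$$

By Lemma 1(b), every feasible $S$ satisfies

$$
F_0(S)\le\frac K{K^2}+(2/3)^k+\frac5s\le\frac2K+\frac5s. \tag{9}
$$

**One query rules out few assignments.** Regard queries as functions of the list of literals and the positive target. By (7), the density of $\mathcal D_z$ with respect to $\mathcal D_0$ is $1+f_z$, where

$$
f_z=\sum_{\emptyset\ne J\in C^\perp}\ \prod_{j\in J}\sigma_jz_{i_j}.
$$

Averaging first over the signs and then over the indices gives

$$
\mathbb E_0[f_zf_{z'}]=\sum_{\emptyset\ne J\in C^\perp}\Big(\frac{\langle z,z'\rangle}V\Big)^{|J|}.
$$

Let $\eta=K^{-\varepsilon/4}$. This sum is at most $2^k\eta^\ell$ when $|\langle z,z'\rangle|\le\eta V$, and it is always at most $2^k$.

Fix a query $\phi$, and let $Z=\{z:\mathbb E_z\phi-\mathbb E_0\phi>\tau\}$. Suppose $Z$ has density $\pi>0$ in $\{\pm1\}^V$. For each fixed $z$, Hoeffding's inequality shows that a uniform $z'\in Z$ has $|\langle z,z'\rangle|>\eta V$ with probability at most $2e^{-\eta^2V/2}/\pi$. By Cauchy–Schwarz,

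$$
\tau^2\le\Big(\mathbb E_0\big[\phi\cdot\mathbb E_{z\in Z}f_z\big]\Big)^2\le\mathbb E_{z,z'\in Z}\,\mathbb E_0[f_zf_{z'}]\le2^k\eta^\ell+\frac{2^{k+1}e^{-\eta^2V/2}}\pi.
$$

The choice of $\ell$ gives $2^k\eta^\ell\le K^{-2A-1}\le\tau^2/2$. Hence $\pi\le4K^{2A+2}e^{-\eta^2V/2}$. The same bound holds with $1-\phi$ in place of $\phi$.

Put $W=K^{1-\varepsilon}/r$. Then $W\ge K^\varepsilon$ and $\eta^2V\ge K^{\varepsilon/4}W$. For uniform $z$ we conclude that

$$
\Pr_z\big[\,|\mathbb E_z\phi-\mathbb E_0\phi|>\tau\,\big]\le8K^{2A+2}\exp\big(-K^{\varepsilon/4}W/2\big). \tag{10}
$$

**The adversary.** Draw $z$ uniformly and use the population $\mathcal D_z$. Answer each query $\phi$ with $\mathbb E_0\phi$ if that answer is valid, and with $\mathbb E_z\phi$ otherwise.

Consider a planner that makes at most $2^W$ queries, and fix its random choices. Feeding it the answers $\mathbb E_0\phi$ determines a sequence of queries and an output $S$, none of which depend on $z$. We may assume that $S$ is feasible. Append $x\mapsto Q^S(x)$ to the sequence as one more query.

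By (10) and a union bound, with probability $1-o(1)$ over $z$, every query in the sequence has $|\mathbb E_z\phi-\mathbb E_0\phi|\le\tau$. In that event the planner outputs $S$. By (9) and $s\le K$,

$$
F_z(S)\le\frac2K+\frac5s+\tau\le\frac8s<\frac1{r|C|}.
$$

By (8), this is less than a $1/r$ fraction of the optimum. Averaging over the planner's random choices, there is a $z$ on which it succeeds with probability $o(1)$. ∎

### C.2 The Upper Bound

Put $R=r/16$, so that $1\le R\le K$. Assume $K\ge120$. All functions of an agent defined below are set to $0$ on agents that have no positive neighbor.

**Fractional solutions.** Let

$$
\mathcal Q=\Big\{q\in[0,1]^{\mathcal T^-}:\sum_t(1-q_t)\le K\Big\},\qquad u_x(q)=\delta_x^++\sum_{t\in N^-(x)}q_t.
$$

Here $q_t$ is the extent to which $t$ stays unrevealed. The vertices of $\mathcal Q$ are the indicator vectors of $\mathcal T^-\setminus S$ for feasible $S\subseteq\mathcal T^-$.

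The function $\Phi(q)=\mathbb E_{\mathcal D}[\delta_x^+/u_x(q)]$ is convex, and it equals $F(S)$ at the vertex for $S$. By Carathéodory's theorem, each $q\in\mathcal Q$ is a convex combination of at most $m+1$ vertices. Fix one such combination for each $q$, and call its sets the *roundings* of $q$. By convexity, some rounding has welfare at least $\Phi(q)$.

For a vector $q'$ with positive entries, define $\Pi(q')_t=\min\{1,\nu q'_t\}$, where $\nu\ge1$ is the least value that puts this vector in $\mathcal Q$. Its entries are again positive.

**The planner.** It builds a tree of depth at most $\lfloor4K/R\rfloor$ whose nodes are positive vectors in $\mathcal Q$. The root is the all-ones vector.

At a node $q$, write $u_x=u_x(q)$. Call $x$ *wide* if $\delta_x^+\ge1$ and $u_x>2R$. The planner does the following at each node.

1. It queries $\phi_0(x)=\delta_x^+/u_x$. For all $t,t'\in\mathcal T^-$ it also queries
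$$
\phi_{t,t'}(x)=\mathbf 1[x\text{ is wide and }t,t'\in N^-(x)]\,/\,u_x^2 .
$$

2. It chooses a distribution $\widehat{\mathcal D}$ on at most $m^2+2$ neighborhoods under which these queries have expectations within $\tau$ of the answers. One exists by Carathéodory's theorem, because $\mathcal D$ meets these conditions and there are at most $m^2+1$ queries. Each expectation under $\widehat{\mathcal D}$ is then within $2\tau$ of the one under $\mathcal D$.

3. Unless the node is at the maximum depth, it creates two children for each wide $x$ in the support of $\widehat{\mathcal D}$. For each $\theta=\pm\frac12\sqrt{R/u_x}$, it multiplies the coordinates in $N^-(x)$ by $e^\theta$ and applies $\Pi$.

The planner also runs $K$ steps of greedy on the positive targets, using welfare queries and stopping early only if none remain. Call the result $S_g$. The *candidates* are $S_g$ and the roundings of all nodes. The planner queries the welfare of each candidate and returns one with the largest answer.

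Each node has at most $2m^2+4$ children, so the total number of queries is $m^{O(K/r)}$.

**Progress along the tree.** Let $P=S^\star\cap\mathcal T^-$. Let $q^\star$ be the indicator vector of $\mathcal T^-\setminus P$, and let $b_x=u_x(q^\star)=|N(x)\setminus P|$. For nonnegative $y$ and positive $q$, the relative entropy

$$
\mathrm{KL}(y\|q)=\sum_t\Big(y_t\ln\frac{y_t}{q_t}-y_t+q_t\Big)
$$

is nonnegative. At the root, $\mathrm{KL}(q^\star\|q)=|P|\le K$.

We first check that $\Pi$ never increases the relative entropy from $q^\star$. For $q''=\Pi(q')$,

$$
\mathrm{KL}(q^\star\|q')-\mathrm{KL}(q^\star\|q'')=\mathrm{KL}(q''\|q')+\sum_t(q_t^\star-q''_t)\ln\frac{q''_t}{q'_t}.
$$

Each logarithm is at most $\ln\nu$. It can be smaller only if $q''_t=1$, and then $q_t^\star-q''_t\le0$. So the last sum is at least $(\ln\nu)\sum_t(q_t^\star-q''_t)$. This is zero if $\nu=1$. If $\nu>1$, then $\sum_t(1-q''_t)=K\ge\sum_t(1-q_t^\star)$, so it is nonnegative.

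Call a wide agent *informative* at $q$ if $(u_x-b_x)^2>Ru_x$. For such an agent, take $\theta$ with sign opposite to that of $u_x-b_x$. Since $|\theta|\le1$, we have $e^\theta-1\le\theta+\theta^2$. The multiplication in Step 3 therefore changes $\mathrm{KL}(q^\star\|q)$ by

$$
\sum_{t\in N^-(x)}\big(-\theta q_t^\star+(e^\theta-1)q_t\big)\le\theta(u_x-b_x)+\theta^2u_x\le-\frac R2+\frac R4=-\frac R4.
$$

Start at the root, and make such an update whenever the support of $\widehat{\mathcal D}$ contains an informative agent. At most $\lfloor4K/R\rfloor$ such updates are possible. So the tree has a node $q$ at which that support contains no informative agent. Fix this node.

**This node has large welfare.** Define $\psi(x)=(1-b_x/u_x)^2$ for wide agents, and $\psi(x)=0$ for all others. Every agent satisfies

$$
Q^P(x)\le2R\,\phi_0(x)+4\psi(x). \tag{11}
$$

Indeed, suppose $Q^P(x)=\delta_x^+/b_x$ exceeds $2R\,\delta_x^+/u_x$. Then $u_x>2Rb_x$. So $x$ is wide and $b_x/u_x<1/2$, which gives $4\psi(x)\ge1$.

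On the support of $\widehat{\mathcal D}$, no agent is informative, so $\psi(x)\le R\,\phi_0(x)$. Moreover,

$$
\psi=\sum_{t,t'}(q_t-q_t^\star)(q_{t'}-q_{t'}^\star)\,\phi_{t,t'}\qquad\text{and}\qquad\sum_t|q_t-q_t^\star|\le2K.
$$

It follows that

$$
\mathbb E_{\mathcal D}\,\psi\le\mathbb E_{\widehat{\mathcal D}}\,\psi+8K^2\tau\le R\,(\Phi(q)+2\tau)+8K^2\tau\le R\,\Phi(q)+10K^2\tau.
$$

Taking expectations in (11) gives

$$
F(P)\le6R\,\Phi(q)+40K^2\tau. \tag{12}
$$

**Positive targets.** Let $P^+=S^\star\cap\mathcal T^+$. On subsets of $\mathcal T^+$, the welfare is a constant plus a weighted coverage function, so it is monotone and submodular. Each greedy step picks a target whose marginal gain is within $2\tau$ of the best. The successive greedy sets $S_i$ therefore satisfy

$$
F(P^+)-F(S_{i+1})\le(1-1/K)\big(F(P^+)-F(S_i)\big)+2\tau.
$$

Hence $F(S_g)\ge(1-1/e)F(P^+)-2K\tau$. This also holds if greedy stops early, since then $S_g=\mathcal T^+$. In particular,

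$$
F(P^+)\le2F(S_g)+4K\tau. \tag{13}
$$

**Combining the bounds.** For each agent, $Q^{S^\star}(x)$ equals $Q^{P^+}(x)$ or $Q^P(x)$. So $F(S^\star)\le F(P)+F(P^+)$.

The returned set $S$ has welfare within $2\tau$ of the best candidate. Thus both $\Phi(q)$ and $F(S_g)$ are at most $F(S)+2\tau$. By (12) and (13),

$$
F(S^\star)\le8R\,\big(F(S)+2\tau\big)+44K^2\tau\le8R\,F(S)+60K^2\tau.
$$

Finally, $60K^2\tau\le60/K^2\le1/(2K)\le F(S^\star)/2$. Therefore $F(S)\ge F(S^\star)/(16R)=F(S^\star)/r$. ∎
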